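# Coarse-to-Fine Concept Geometry Survives Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Nava and Wyart explain the hierarchical geometry of word representations by an ordering of eigenvalues: broad taxonomic splits carry more variance than fine ones. Yet their main evidence in language models comes from whitened vectors, for which every direction carries the same variance. We ask how an ordering of eigenvalues can survive an operation that makes them all equal. For the exponential co-occurrence kernel, we prove that the order reappears when the whitened embedding is restricted to the upper levels of a symmetric branch. This holds at every embedding dimension and inside any surrounding taxonomy. The spectra of successive splits interlace, and they can tie only at 0 or 1. Whitening is in fact what guarantees the order: if eigenvalues are kept with any positive exponent, as in word2vec, truncating the dimension can reverse it. The proof rests on an interlacing theorem for time-and-band limiting on arbitrary Jacobi matrices.

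## 1 Introduction

The vectors that a language model assigns to *organism*, *plant*, *animal* and their descendants have a recognizable arrangement. One principal component (PC) opposes plants to animals, and later ones oppose birds to fish and flowers to trees. Nava and Wyart [1] call this *hierarchical splitting geometry* and trace it to word statistics. They show that if co-occurrence decreases with distance on a regular tree, then the eigenvectors of the co-occurrence matrix split its branches, and coarser splits have larger leading eigenvalues.

Their theorem concerns the Gram matrix of a full-rank embedding. Their main language-model experiment concerns a different matrix. The vectors have far fewer dimensions than there are words. They are whitened over the whole vocabulary, and only then restricted to a small subtree. Whitening replaces every retained eigenvalue by one, so it discards the quantity that the theorem orders. The order is observed nonetheless. Why?

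We answer this question within their exponential model. After whitening, an eigenvalue of a subtree's Gram matrix measures the *fraction* of a direction's variance that falls on that subtree. We prove that this fraction is larger for coarser splits. The argument of [1] does not apply, because the matrices describing successive splits are no longer submatrices of one another. Their spectra still interlace, for a different reason.

One might expect whitening to weaken an order that the unwhitened embedding already has. We exhibit a tree and a dimension for which the word2vec embedding orders a third of the levels strictly from fine to coarse, while the same embedding, once whitened, orders them strictly from coarse to fine.

Whitened inner products are also unchanged by any invertible linear map of the embedding space. Our predictions therefore apply to any representation that is an invertible linear image of the co-occurrence embedding. This matters for unembeddings, which training determines only up to such a map [2].

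## 2 Related work

**Co-occurrence and hierarchy.** Word embeddings are well described by the top eigenvectors of a normalized co-occurrence matrix [3, 4]. The closest work to ours is [1], from which we take the model, the Haar basis and the form of the ordering theorem. It treats truncation by assuming that the positive part of the matrix is again a decreasing distance kernel, and checks this on average at several ranks. It treats whitening empirically. Storan et al. [5] derive the eigenspaces of uniformly splitting trees from group symmetry.

**Whitening.** Park et al. [2, 6] use whitening to define the inner product in which they study concept hierarchies. Raising the eigenvalues to a tunable power is standard for spectral embeddings [7]. Ahnouch and Elaachak [8] study how whitening shifts the norm from leading to trailing directions. Their hierarchy is one of directions, not of concepts.

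**Time-and-band limiting.** Restricting a spectral projector to an interval is Slepian's concentration problem [9]. It also governs entanglement in free-fermion chains [10]. Detailed spectral information usually comes from a commuting tridiagonal matrix, which is available for special chains [9, 10]. We treat arbitrary chains using total positivity [11, 12], together with the classical idea of counting sign changes along a tridiagonal flow [13]. Simplicity and oscillation are known in the special cases just mentioned. To our knowledge, the monotonicity and interlacing in Theorem 3 are new.

## 3 Theory

### 3.1 From co-occurrence statistics to whitened geometry

Identify the vocabulary with the $n$ nodes of a rooted tree $T$. Write $T(x)$ for the branch consisting of $x$ and its descendants.

**Assumption 1 (Exponential kernel).** The normalized co-occurrence matrix is $M_{ij}=\alpha\rho^{\mathrm{dist}(i,j)}$, with $\alpha>0$ and $0<\rho<1$.

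The fit in [1] gives $\rho=e^{-1.235}\approx0.29$. On every tree, $M$ is positive definite and $M=\alpha(1-\rho^2)H^{-1}$ [14], where

$$
H_{ii}=1+\rho^2(\deg i-1),\qquad H_{ij}=-\rho\ \text{ for adjacent } i,j, \tag{1}
$$

and all other entries vanish.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$. We consider every dimension $d$ for which the top-$d$ eigenspace is well defined, that is, $\lambda_d>\lambda_{d+1}$ or $d=n$. Equivalently, we retain the eigenvalues of $H$ up to a cutoff $E$. If $\Phi$ and $\Lambda$ hold the retained eigenvectors and eigenvalues of $M$, the embedding $W=\Phi\Lambda^{p/2}$ has Gram matrix

$$
G_p=\Phi\Lambda^p\Phi^\top .
$$

The word2vec embedding of [1] has $p=1$. Up to a scalar, whitening gives the projector $W(W^\top W)^{-1}W^\top=G_0$.

The *window* of depth $L$ below a node $u$ consists of the nodes of $T(u)$ at levels $0,\dots,L$, counted from $u$.

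**Assumption 2 (Symmetric window).** Every window node at level $\ell<L$ has $b_\ell\ge2$ children. The branches rooted at level $L$ are all isomorphic to one rooted tree $R$.

The tree $R$ is arbitrary, and so is the taxonomy outside $T(u)$. Let $H_R$ be the principal submatrix of $H$ on a copy of $R$ with root $o$. Define the *hidden depth* $s$ by

$$
s+1=\dim\operatorname{span}\{e_o,H_Re_o,H_R^2e_o,\dots\}.
$$

If $R$ is spherically symmetric, meaning that its branching depends only on the level, then $s$ is simply the number of levels below the window.

### 3.2 Hierarchy-adapted spectral decomposition

We use the basis of [1]. The *scaling space* consists of the functions on the window that are constant on each level. Next, take a node $v$ at level $L-h$, where $1\le h\le L$, and a unit vector $c$ on its children with zero sum. For $1\le r\le h$, the *wavelet* $\psi_r$ is the unit vector supported $r$ levels below $v$ and proportional to $c_x$ on the branch of the child $x$. These wavelets span a *split space of height* $h$. Taking an orthonormal basis of contrasts $c$ at each node, the scaling and split spaces decompose the functions on the window orthogonally.

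By a *Jacobi matrix* we mean a real symmetric tridiagonal matrix whose entries next to the diagonal are negative.

**Theorem 1 (Split blocks).** Under Assumptions 1 and 2, there are Jacobi matrices $J^{(h)}$ of size $h+s$ with the following properties.

1. Deleting the first row and column of $J^{(h+1)}$ gives $J^{(h)}$.
2. The restriction of $G_p$ to the window preserves the scaling space and each split space.
3. Let $P^{(h)}$ project onto the eigenvectors of $J^{(h)}$ with eigenvalue at most $E$. On a split space of height $h$, the restriction acts as the upper-left $h\times h$ corner of $[\alpha(1-\rho^2)]^p\,(J^{(h)})^{-p}P^{(h)}$.

For $p=0$, call this corner $B^{(h)}$. It is unchanged if the embedding is centered before it is whitened.

### 3.3 Ordering of eigenvalues

Let $k_h=\operatorname{rank}P^{(h)}$ be the number of modes that the embedding retains for a split of height $h$. Let $\gamma^{(h)}_1\ge\dots\ge\gamma^{(h)}_h$ be the eigenvalues of $B^{(h)}$.

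**Theorem 2 (Coarse-to-fine ordering after whitening).** Under Assumptions 1 and 2, the following hold for every $d$.

1. $\gamma^{(h)}_i=1$ for $i\le k_h-s$, and $\gamma^{(h)}_i=0$ for $i>k_h$. Every other $\gamma_i^{(h)}$ lies in $(0,1)$ and is a simple eigenvalue of $B^{(h)}$.
2. If $0<\gamma^{(h)}_i<1$, the wavelet coefficients of its eigenvector change sign exactly $i-1$ times. If $1\le k_h\le s+1$, the leading eigenvector can be chosen with all coefficients positive.
3. The spectra of successive splits interlace,
$$
\gamma^{(h+1)}_1\ge\gamma^{(h)}_1\ge\gamma^{(h+1)}_2\ge\dots\ge\gamma^{(h)}_h\ge\gamma^{(h+1)}_{h+1},
$$
and two neighbors in this chain can be equal only if both are 0 or both are 1.
4. In particular, $\gamma^{(L)}_1\ge\gamma^{(L-1)}_1\ge\dots\ge\gamma^{(1)}_1$, with ties only at 0 or 1.

If $u$ is the root of $T$ and no centering is applied, all four statements extend to the scaling block, regarded as $B^{(L+1)}$.

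**Corollary 1 (Strict order in low dimension).** Suppose also that $R$ is spherically symmetric, that $L\le s+1$, and that $d$ is smaller than the number of leaves of $T$. Then the nonzero terms of $\gamma^{(L)}_1,\dots,\gamma^{(1)}_1$ are strictly decreasing.

**Interpretation.** The order is carried by what is left out. If no dimension is discarded ($d=n$), or no word lies below the window ($s=0$), every split eigenvalue is 0 or 1. Whitening then does erase the order among the retained splits. Otherwise, item 1 says exactly which eigenvalues escape these two values, and item 3 orders them strictly.

**Example.** Take the 15-node binary taxonomy of organisms in [1], with $\rho=e^{-1.235}$ and $d=4$. The nonzero eigenvalues of $G_0$ are $1,1,1,1$. On the top seven nodes they become approximately $0.80$ for the scaling mode, $0.64$ for plant versus animal, and $0.40$ for each of the two finer splits.

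### 3.4 Why the spectra interlace

Theorem 2 follows from a statement that does not involve trees. Let $J$ be a Jacobi matrix of size $N=h+s$, and let $J'$ be $J$ without its first row and column. Let $P_k(J)$ project onto the eigenvectors of the $k$ lowest eigenvalues. Write $\gamma_i(J,k)$ for the $i$-th largest eigenvalue of $P_k(J)$ after its last $s$ rows and columns are deleted. Call an index $1\le i\le h$ *interior* if $k-s<i\le k$.

**Theorem 3 (Interlacing for time-and-band limiting).**

(a) $\gamma_i(J,k)$ equals 1 for $i\le k-s$ and 0 for $i>k$. For interior $i$, it is simple and lies in $(0,1)$.

(b) For interior $i$, it is a strictly decreasing function of the entry $J_{11}$.

(c) For $1\le k\le N-1$ and $1\le i\le h-1$,
$$
\gamma_i(J,k)\ \ge\ \gamma_i(J',k)\ \ge\ \gamma_i(J',k-1)\ \ge\ \gamma_{i+1}(J,k).
$$
The first inequality is strict if $i$ is interior, and the last is strict if $i+1$ is interior.

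(d) For interior $i$, the eigenvector has exactly $i-1$ sign changes. If $1\le k\le s+1$, the leading eigenvector can be chosen strictly positive.

The main step is (b). As $J_{11}$ varies, the projector rotates at fixed rank, so it is not monotone as a quadratic form. We write the derivative of $\gamma_i$ as the integral of a product of two flows, one run forward in time and one backward. Neither flow can gain or lose a sign change, and this fixes the sign of the integrand. Sending $J_{11}\to\pm\infty$ then detaches the first coordinate and gives (c).

### 3.5 Deep taxonomies

Far from the leaves, the whitened split blocks depend on the model through a single angle.

**Proposition 1 (Prolate limit).** Let $T(u)$ be a perfect $b$-ary tree and put $\kappa=\rho\sqrt b$. Fix $L$ and the cutoff $E=1+\kappa^2-2\kappa\cos\theta$, with $0<\theta<\pi$. As $s\to\infty$,
$$
B^{(h)}_{rr'}\longrightarrow\frac2\pi\int_0^\theta\sin(r\omega)\sin(r'\omega)\,d\omega .
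$$
The eigenvectors of the limit are the right halves of Slepian's odd discrete prolate spheroidal sequences of length $2h+1$. As $\theta\to0$, its top eigenvalue is $\frac{2\theta^3}{3\pi}(1^2+\dots+h^2)+O(\theta^5)$.

In this narrow-band regime, the three splits of a depth-3 window have leading eigenvalues in the ratio $14:5:1$, whatever the decay rate and the branching factor.

## 4 Sampled subtrees

The experiments of [1] select two children of each node from a wider tree. More generally, a *regular sample* of a window starts at $u$ and keeps $a_\ell$ children of each kept node at level $\ell<L$, where $2\le a_\ell\le b_\ell$. The sample has its own split spaces, on which the restricted whitened Gram matrix acts by blocks $\widetilde B^{(h)}$.

**Theorem 4 (Ordering on samples).** Under Assumptions 1 and 2, the following hold for every regular sample and every $d$.

1. The spectra of $\widetilde B^{(2)}$ and $\widetilde B^{(1)}$ interlace, with the same strict inequalities as those of $B^{(2)}$ and $B^{(1)}$. Thus the splits of a depth-2 sample are always ordered from coarse to fine.
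2. At every height, total variance is ordered from coarse to fine: $\operatorname{tr}\widetilde B^{(h)}\ge\operatorname{tr}\widetilde B^{(h-1)}$. The inequality is strict if $s\ge1$ and $k_h\ge1$.
3. In the limit of Proposition 1, the spectra of a binary sample interlace at all heights.

## 5 What the order depends on

Whitening cannot be replaced by any positive exponent. The exponential kernel cannot be replaced by an arbitrary decreasing one. Item 1 of Theorem 4 does not extend to depth 3.

**Theorem 5 (Reversals).**

1. Let $p>0$ and $\rho<1/\sqrt2$. For all large $L$, there are a spherically symmetric tree, a window of depth $L$ and a dimension $d$ with the following property. Over the heights $2L/3\le h\le L$, the leading split eigenvalues of $G_p$ on the window strictly *decrease* with $h$, while those of $G_0$ strictly increase.
2. There is a positive, strictly decreasing kernel on the perfect binary tree of depth 3, with positive definite matrix, for which $\gamma_1^{(2)}<\gamma_1^{(1)}$ on the top window of depth 2, for some $d$.
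3. For every $\rho$, there are a spherically symmetric tree, a binary sample of depth 3 and a dimension $d$ for which $\lambda_{\max}(\widetilde B^{(3)})<\lambda_{\max}(\widetilde B^{(2)})$.

Item 1 includes word2vec at the decay rate fitted in [1].

## 6 Limitations

Our results concern a noiseless model, and we report no new experiments. WordNet satisfies Assumption 2 only approximately. We locate the scaling modes only for uncentered windows at the root. For samples of depth 3 or more in a finite tree, we order total variances, and the leading eigenvalues can be out of order. Finally, the reversed gaps in item 1 of Theorem 5 are of order $L^{-4}$. They rule out a general unwhitened ordering theorem, but may not be visible in data.

## 7 Conclusion

Whitening removes the eigenvalues of the co-occurrence matrix, but it keeps the record of which modes were retained. For exponential decay, that record is enough to order the splits of a symmetric window from coarse to fine. The order is thus a property of the subspace that the embedding spans, and it holds for every linear parametrization of that subspace.

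## References

[1] A. Nava and M. Wyart. Hierarchical concept geometry in language models emerges from word co-occurrence. arXiv:2605.23821, 2026.

[2] K. Park, Y. J. Choe and V. Veitch. The linear representation hypothesis and the geometry of large language models. ICML, 2024.

[3] O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. NeurIPS, 2014.

[4] D. Karkada, J. B. Simon, Y. Bahri and M. R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. NeurIPS, 2025.

[5] L. Storan, A. Tolias and N. Miolane. Group-invariant statistics determine embedding geometry. arXiv:2610.00647, 2026.

[6] K. Park, Y. J. Choe, Y. Jiang and V. Veitch. The geometry of categorical and hierarchical concepts in large language models. ICLR, 2025.

[7] O. Levy, Y. Goldberg and I. Dagan. Improving distributional similarity with lessons learned from word embeddings. TACL 3, 2015.

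[8] M. Ahnouch and L. Elaachak. Whitening inverts the hierarchy: what the norm of a whitened embedding measures. arXiv:2609.23117, 2026.

[9] D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. Bell Syst. Tech. J. 57, 1978.

[10] N. Crampé, R. I. Nepomechie and L. Vinet. Free-fermion entanglement and orthogonal polynomials. arXiv:1907.00044, 2019.

[11] F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* AMS Chelsea, 2002.

[12] A. Pinkus. *Totally Positive Matrices.* Cambridge University Press, 2010.

[13] B. Schwarz. Totally positive differential systems. Pacific J. Math. 32, 1970.

[14] R. B. Bapat, A. K. Lal and S. Pati. A q-analogue of the distance matrix of a tree. Linear Algebra Appl. 416, 2006.

## Appendix A. Proofs for the whitened spectral theory

**Proof map.** Section A.1 reduces the tree to Jacobi matrices. Section A.2 recalls three classical facts, and Section A.3 uses them to prove Theorem 3. Section A.4 returns to the tree. Appendix B treats samples, and Appendix C constructs the reversals.

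**Assumption map.**

| Result | Assumptions used |
|---|---|
| Theorem 3 | any Jacobi matrix |
| Theorems 1 and 2; Theorem 4, items 1–2 | Assumptions 1 and 2 |
| Corollary 1 | in addition, $R$ spherically symmetric |
| Proposition 1; Theorem 4, item 3 | in addition, $T(u)$ perfect |

### A.1 Proof of Theorem 1

We first check (1). Apply row $i$ of $H$ to the vector $\rho^{\mathrm{dist}(\cdot,j)}$. If $i\ne j$, one neighbor of $i$ is closer to $j$ and the others are farther, and the result is 0. If $i=j$, the result is $1-\rho^2$. Positive definiteness follows from

$$
z^\top Hz=(1-\rho^2)z_{\mathrm{root}}^2+\sum_{i\neq\mathrm{root}}(z_i-\rho z_{\mathrm{parent}(i)})^2 .
$$

**The chain below a node.** Apply Gram–Schmidt to $e_o,(-H_R)e_o,(-H_R)^2e_o,\dots$ to obtain $\zeta_0=e_o,\zeta_1,\dots,\zeta_s$. In this Lanczos basis $H_R$ acts as a Jacobi matrix, and $\zeta_i$ vanishes at $o$ for $i\ge1$.

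Let $x$ be a window node at level $j=L-h+1\geq1$, and let $H_x$ be the principal submatrix of $H$ on $T(x)$. For $j\le\ell\le L$, let $\chi_\ell$ be the normalized indicator of level $\ell$ in $T(x)$. For $1\le i\le s$, let $\chi_{L+i}$ be the normalized sum of the copies of $\zeta_i$ in $T(x)$.

These $h+s$ orthonormal vectors span an $H_x$-invariant space $\mathcal R_x$. On it, $H_x$ acts as a Jacobi matrix $J^{(h)}$. For $\ell<L$, the diagonal entry is $1+\rho^2b_\ell$ and the coupling to level $\ell+1$ is $-\rho\sqrt{b_\ell}$. The final $(s+1)\times(s+1)$ block is the Lanczos matrix. This gives item 1.

**Contrasts.** Let $x$ be a child of $v$, and let $c$ be a contrast at $v$. The branches of the children of $v$ are isomorphic. For a function $z$ on $T(x)$, let $\iota z$ equal $c_y$ times the copy of $z$ on the branch of each child $y$, and zero elsewhere. The map $\iota$ is an isometry, and

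$$
H\iota=\iota H_x , \tag{2}
$$

because the only possible extra term is $-\rho z_x\sum_yc_y=0$, at $v$.

The same relation therefore holds for every function of $H$, including $G_p$. The wavelets are $\iota\chi_j,\dots,\iota\chi_L$, and the vectors $\iota\chi_{L+i}$ with $i\ge1$ vanish on the window. This proves item 3 and the invariance of the split spaces. The scaling space is their orthogonal complement, so it is invariant too.

**Centering.** Let $C=I-\mathbf 1\mathbf 1^\top/n$ and let $\mathcal V$ be the range of $G_0$. The centered and whitened Gram matrix is the projector onto $C\mathcal V$. The range $U$ of $\iota$ is $H$-invariant, so $\mathcal V=(\mathcal V\cap U)\oplus(\mathcal V\cap U^\perp)$. Since $U\perp\mathbf 1$, the map $C$ fixes $U$ pointwise and preserves $U^\perp$. Hence the projectors onto $\mathcal V$ and $C\mathcal V$ agree on $U$. ∎

If $u$ is the root of $T$, the chain construction also applies to $x=u$, where $H_u=H$. It gives a Jacobi matrix $J^{(L+1)}$ that extends $J^{(L)}$, with first diagonal entry $1+\rho^2(b_0-1)$. The uncentered scaling block is the corresponding corner $B^{(L+1)}$.

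### A.2 Sign changes

For $z\ne0$, let $S^-(z)$ count the sign changes of $z$ after its zeros are deleted. Let $S^+(z)$ be the largest count obtainable by assigning signs to the zeros. Note that $S^+(z)$ is at least the number of zeros.

Call $z$ *regular* if $S^-(z)=S^+(z)$. Equivalently, its first and last entries are nonzero, and each zero entry has neighbors of strictly opposite signs. The count is locally constant at a regular vector.

Let $J$ be a Jacobi matrix and $V$ the range of $P_k(J)$. We use three classical results.

- **(T1)** For $\tau>0$, all minors of $e^{-\tau J}$ are positive [13].
- **(T2)** If all minors of a square matrix $K$ are positive and $z\neq0$, then $S^+(Kz)\le S^-(z)$ [12, Ch. 3].
- **(T3)** A nonzero $z\in V$ has $S^+(z)\le k-1$, and a nonzero $z\in V^\perp$ has $S^-(z)\ge k$. This is the Gantmacher–Krein theorem applied to $e^{-J}$ [11; 12, Ch. 5].

### A.3 Proof of Theorem 3

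Write $P=P_k(J)$, and let $B$ be its upper-left $h\times h$ corner. Vectors in $\mathbb R^h$ are padded with $s$ zeros when needed.

**Lemma 1 (Conserved sign counts).** Let $Bq=\gamma q$ with $q\ne0$ and $0<\gamma<1$. Put $x=Pq$ and $y=q-x$. Then $q\in\mathbb R^h$ is regular, and

$$
(e^{\tau J}x)_1\,(e^{-\tau J}y)_1>0\qquad\text{for all }\tau\ge0 .
$$

*Proof.* Necessarily $s\geq1$. On the first $h$ coordinates, $x=\gamma q$ and $y=(1-\gamma)q$. On the others, $y=-x$. So the sign pattern of $y$ is that of $x$ with a final segment flipped. Such a flip changes each of $S^-$ and $S^+$ by at most one. Since $x\in V$ and $y\in V^\perp$, (T3) forces

$$
S^-(x)=S^+(x)=k-1,\qquad S^-(y)=S^+(y)=k .
$$

Thus $x$ and $y$ are regular. It follows that $q_1\ne0$, and that each zero $q_r$ with $r<h$ has neighbors of opposite signs. If $q_h$ were zero, both $x_{h-1}x_{h+1}$ and $y_{h-1}y_{h+1}$ would be negative. These two products have opposite signs, so $q_h\neq0$ and $q$ is regular.

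For $\tau>0$, put $x(\tau)=e^{\tau J}x\in V$ and $y(\tau)=e^{-\tau J}y\in V^\perp$. Since $x=e^{-\tau J}x(\tau)$, facts (T1)–(T3) give

$$
k-1=S^+(x)\le S^-(x(\tau))\le S^+(x(\tau))\le k-1,
$$

$$
k\le S^-(y(\tau))\le S^+(y(\tau))\le S^-(y)=k .
$$

Both vectors stay regular, so their first entries never vanish. At $\tau=0$ the product of these entries is $\gamma(1-\gamma)q_1^2>0$. Continuity gives the claim. ∎

**Lemma 2 (Detaching the first coordinate).** Let $J(t)=J+te_1e_1^\top$ and $1\le k\le N-1$. As $t\to\pm\infty$, one eigenvalue is $t+O(1)$ and the others stay bounded. Moreover,

$$
\lim_{t\to+\infty}P_k(J(t))=0\oplus P_k(J'),\qquad \lim_{t\to-\infty}P_k(J(t))=1\oplus P_{k-1}(J') .
$$

*Proof.* Block inversion gives $(J(t)-z)^{-1}=0\oplus(J'-z)^{-1}+O(1/|t|)$, locally uniformly for complex $z$ outside the spectrum of $J'$. Integrating around each eigenvalue of $J'$ shows that $N-1$ eigenvalues and eigenprojectors converge to those of $J'$. The remaining projector therefore tends to $e_1e_1^\top$. By the trace, its eigenvalue is $t+O(1)$. ∎

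**Part (a).** By (T3), a nonzero vector of $V$ has at most $k-1$ zeros. Hence the restriction of $V$ to any $j$ coordinates has rank $\min(j,k)$.

Taking the first $h$ coordinates gives $\operatorname{rank}B=\min(h,k)$. The 1-eigenspace of $B$ consists of the vectors of $V$ that vanish on the last $s$ coordinates, so it has dimension $\max(k-s,0)$. The remaining eigenvalues lie in $(0,1)$. They are simple, because Lemma 1 forbids an eigenvector with $q_1=0$.

**Part (b).** Let $\mu_1<\dots<\mu_N$ and $\xi_1,\dots,\xi_N$ be the eigenvalues and unit eigenvectors of $J(t)$. Let $q$ be the unit eigenvector for the simple eigenvalue $\gamma_i(J(t),k)$, with $x,y$ as in Lemma 1. First-order perturbation theory gives

$$
\frac{d\gamma_i}{dt}=q^\top\frac{dP}{dt}\,q=-2\sum_{a\le k<b}\frac{(q^\top\xi_a)\,\xi_a(1)\;(q^\top\xi_b)\,\xi_b(1)}{\mu_b-\mu_a}.
$$

Substitute $(\mu_b-\mu_a)^{-1}=\int_0^\infty e^{\tau\mu_a}e^{-\tau\mu_b}\,d\tau$. The double sum factorizes, and Lemma 1 yields

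$$
\frac{d\gamma_i}{dt}=-2\int_0^\infty(e^{\tau J(t)}x)_1\,(e^{-\tau J(t)}y)_1\,d\tau<0 .
$$

**Part (c).** By (a) and (b), each $\gamma_i(J(t),k)$ is nonincreasing in $t$, and strictly decreasing for interior $i$. All corner eigenvalues lie in $[0,1]$, so Lemma 2 gives

$$
\lim_{t\to+\infty}\gamma_i(J(t),k)=\gamma_i(J',k),\qquad \lim_{t\to-\infty}\gamma_{i+1}(J(t),k)=\gamma_i(J',k-1).
$$

Comparison with $t=0$ proves the two outer inequalities and their strictness. The middle inequality follows from $P_k(J')\succeq P_{k-1}(J')$.

**Part (d).** We induct on $h$, the case $h=1$ being immediate. Let $i$ be interior and let $q(t)$ be a continuous choice of unit eigenvector for $J(t)$. It is regular for every $t$, so its number of sign changes is constant.

Suppose $i\le h-1$. Then $i$ is also interior for $(J',k)$. As $t\to+\infty$, we have $q(t)\to(0,q')$, where $q'$ is regular with $i-1$ sign changes. Put $x=P_k(J(t))q(t)$. The vector $J(t)x$ is bounded and lies in the range of $P_k(J(t))$. Since $P_k(J(t))e_1\to0$, its first entry tends to 0. Using $x_r=\gamma_iq_r(t)$ for $r=1,2$, we obtain

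$$
(J_{11}+t)\,q_1(t)\longrightarrow|J_{12}|\,q'_1\ne0. \tag{3}
$$

For large $t$, the first two entries of $q(t)$ therefore have the same sign. The count is $i-1$.

Suppose $i=h$. Then $h-1$ is interior for $(J',k-1)$. As $t\to-\infty$, we have $q(t)\to(0,q')$, where $q'$ is regular with $h-2$ sign changes. The same argument with $y=q(t)-x$ and the complementary projector gives (3) again. Now $J_{11}+t<0$, so the first two entries have opposite signs. The count is $h-1$.

If $1\le k\le s$, the leading eigenvector is regular and has no sign change, so it can be chosen strictly positive. If $k=s+1$, it lies in $V$ once padded with $s$ zeros. Then (T3) gives $S^+(q)+s\le s$, with the same conclusion. ∎

### A.4 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Theorem 2.** By Theorem 1, $\gamma^{(h)}_i=\gamma_i(J^{(h)},k_h)$. Items 1 and 2 are therefore parts (a) and (d) of Theorem 3.

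Cauchy interlacing for $J^{(h+1)}$ and its submatrix $J^{(h)}$ gives $k_h\in\{k_{h+1}-1,k_{h+1}\}$. If $k_{h+1}=0$, both blocks vanish. If $k_{h+1}=h+1+s$, both are identity matrices. Otherwise part (c) gives item 3 for either value of $k_h$. Item 4 follows. The scaling block is covered by $J^{(L+1)}$. ∎

**Corollary 1.** Every vector supported on the leaves satisfies $z^\top Hz=\|z\|^2$. So $H$ has at least as many eigenvalues in $(0,1]$ as $T$ has leaves, and the bound on $d$ forces $E<1$.

For spherically symmetric $R$, every diagonal entry of $J^{(h)}$ is at least 1. Its quadratic form is therefore at least $\|z\|^2$ on vectors supported on the odd coordinates. Hence $k_h\le\lfloor(h+s)/2\rfloor\le s$, which excludes ties at 1. ∎

**Proposition 1.** Here $J^{(h)}$ has couplings $-\kappa$, and all its diagonal entries but the last equal $1+\kappa^2$. For fixed $j$ and large $s$, the entry $((J^{(h)})^j)_{rr'}$ equals that of the corresponding half-line matrix, namely

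$$
\frac2\pi\int_0^\pi(1+\kappa^2-2\kappa\cos\omega)^j\sin(r\omega)\sin(r'\omega)\,d\omega .
$$

The spectra are uniformly bounded, so the spectral measure of each fixed vector converges weakly. The limit has no atom at $E$, and polarization gives the stated entries.

The limit is the restriction to odd vectors of Slepian's matrix $\sin((r-r')\theta)/(\pi(r-r'))$, with $-h\le r,r'\le h$ [9]. Its entries are $\frac{2\theta^3}{3\pi}rr'+O(\theta^5)$, which gives the top eigenvalue. ∎

## Appendix B. Extension to sampled subtrees

Fix a sampled node $x$ at level $j=L-h+1$. Let $\delta_r$ be the fraction of the nodes of $T(x)$ at level $j+r-1$ that are sampled, so that $1=\delta_1\ge\dots\ge\delta_h>0$. Put $\Delta=\operatorname{diag}(\sqrt{\delta_r})$.

**Lemma 3 (Sampling identity).** $\widetilde B^{(1)}=B^{(1)}$, and for $h\ge2$,

$$
\widetilde B^{(h)}-(0\oplus\widetilde B^{(h-1)})=\Delta\big[B^{(h)}-(0\oplus B^{(h-1)})\big]\Delta . \tag{4}
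$$

*Proof.* Let $\Pi_x$ project onto the eigenvectors of $H_x$ with eigenvalue at most $E$. Let $\widetilde\chi_\ell$ be the normalized indicator of the sampled nodes of $T(x)$ at level $\ell$.

In (2), take $c$ supported on sampled children, and identify their branches by isomorphisms that match the samples. The automorphisms of $T(x)$ that preserve the sample act transitively on each sampled level. Hence the split spaces of the sample are invariant, and $\widetilde B^{(h)}$ has entries $\widetilde\chi_\ell^\top\Pi_x\widetilde\chi_{\ell'}$. For $h=1$ this is $B^{(1)}$.

Let $\Pi^\circ$ be the direct sum of the $\Pi_y$ over all children $y$ of $x$, extended by zero at $x$. Its entries between the $\widetilde\chi_\ell$ form the matrix $0\oplus\widetilde B^{(h-1)}$.

Deleting the couplings between $x$ and its children changes $H_x$ only on $\operatorname{span}\{\chi_j,\chi_{j+1}\}\subset\mathcal R_x$. So $\Pi_x-\Pi^\circ$ vanishes on $\mathcal R_x^\perp$, and on $\mathcal R_x$ it has matrix $P^{(h)}-(0\oplus P^{(h-1)})$. The projection of $\widetilde\chi_{j+r-1}$ onto $\mathcal R_x$ is $\sqrt{\delta_r}\,\chi_{j+r-1}$. This proves (4). ∎

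**Proof of Theorem 4.**

*Item 1.* Let $g$ be the scalar $B^{(1)}$. Equation (4) becomes $\widetilde B^{(2)}-gI=\Delta(B^{(2)}-gI)\Delta$. By Sylvester's law of inertia, the two blocks have the same numbers of eigenvalues above, at and below $g$.

*Item 2.* Let $\Theta_r$ be the sum of the first $r$ diagonal entries of $P^{(h)}-(0\oplus P^{(h-1)})$. Setting $\delta_{h+1}=0$ and summing by parts in (4),

$$
\operatorname{tr}\widetilde B^{(h)}-\operatorname{tr}\widetilde B^{(h-1)}=\sum_{r=1}^h(\delta_r-\delta_{r+1})\,\Theta_r .
$$

Theorem 3 applies to corners of every size. Thus the $r\times r$ corner of $P^{(h)}$ interlaces the $(r-1)\times(r-1)$ corner of $P^{(h-1)}$. Both are positive semidefinite, so $\Theta_r\ge0$.

Now let $s\ge1$ and $k=k_h\ge1$. If $k\ge h$, then $\gamma^{(h)}_h>0$. If $k<h$, the index $k$ is interior and $\gamma^{(h)}_k>\gamma^{(h-1)}_k$. In either case $\Theta_h>0$.

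*Item 3.* In the limit, $B^{(h)}$ is the upper-left corner of $B^{(h+1)}$, and $\delta_r=(2/b)^{r-1}$ does not depend on $h$. By (4) and induction, the limiting blocks $\widetilde B^{(h)}$ are nested in the same way. Cauchy interlacing applies. ∎

## Appendix C. Proof of Theorem 5

### C.1 Positive exponents

Take a tree of depth $L+2$ in which the nodes at level $L-1$ have $b$ children and all other internal nodes have two. The number $b$ is chosen below and does not depend on $L$. Take the window of depth $L$ at the root, so that $s=2$. Put

$$
\kappa=\rho\sqrt2<1,\qquad K=\rho\sqrt b,\qquad \mu_e=(1-\kappa)^2 .
$$

We will retain two modes of $J^{(h)}$. The first is bound to the wide level, and the second spreads over the whole chain.

**Eigenvalue equation.** Number the $N=h+2$ coordinates upward from the leaves, and put $a=1+\kappa^2-\mu$. The equation $J^{(h)}z=\mu z$ reads

$$
(1-\mu)z_1=\kappa z_2,\qquad az_2=\kappa(z_1+z_3),\qquad az_3=\kappa z_2+Kz_4,
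$$

$$
(1+K^2-\mu)z_4=Kz_3+\kappa z_5,\qquad az_j=\kappa(z_{j-1}+z_{j+1})\quad(5\le j\le N),
$$

with $z_{N+1}=0$.

Define $g_1=1/(1-\mu)$ and $g_{j+1}=1/(a-\kappa^2g_j)$ for $j=1,2$. On $[0,\mu_e]$ we have $1-\mu>\kappa$ and $a\ge2\kappa$, so $0<\kappa g_j<1$. Each $g_j$ is strictly increasing there, is analytic on a neighborhood, and equals 1 at $\mu=0$. The first four equations give $z_4\ne0$ and

$$
z_1=\kappa g_1z_2,\qquad z_2=\kappa g_2z_3,\qquad z_3=Kg_3z_4,\qquad \frac{z_5}{z_4}=Q(\mu):=\frac{1-\mu-K^2(g_3-1)}{\kappa}. \tag{5}
$$

Here $Q(0)>1$ and $Q'\le-1/\kappa$ on $[0,\mu_e]$. Put $\bar\mu=3^{-1/p}\mu_e$, and fix $b$ so large that $Q(\bar\mu)<0$.

Write $m=h-1$. For the unit eigenvectors $\xi_1,\xi_2$ of the two lowest eigenvalues, let $w_{ij}=\xi_i(1)\xi_j(1)+\xi_i(2)\xi_j(2)$ be the overlap on the hidden coordinates.

**The first mode.** For $\mu\le\mu_e$, write $a=2\kappa\cosh\sigma$. Then $z_{4+j}\propto\sinh((m-j)\sigma)$, understood as $m-j$ when $\sigma=0$. The eigenvalue condition is

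$$
Q(\mu)=r_m(\mu):=\frac{\sinh((m-1)\sigma)}{\sinh(m\sigma)} .
$$

For $m\geq2$ the ratio $r_m$ lies in $(0,1)$. It increases with $\mu$, because $r_1=0$ and $r_{m+1}=1/(2\cosh\sigma-r_m)$. So there is exactly one eigenvalue $\mu_1$ in $(0,\mu_e]$, and $\mu_1<\bar\mu$.

On $[0,\bar\mu]$, the ratio $r_m$ converges to $e^{-\sigma}$, and $\sum_{j\ge4}z_j^2/z_4^2$ converges to $(1-e^{-2\sigma})^{-1}$. Both convergences are uniform and exponentially fast in $m$. Since $Q-e^{-\sigma}$ has derivative at most $-1/\kappa$, there is $c>0$ such that

$$
\mu_1=\mu_*+O(e^{-cm}),\qquad w_{11}=w_*+O(e^{-cm}),\qquad 0<\mu_*<\bar\mu .
$$

The two hidden entries of $\xi_1$ converge at the same rate to positive limits. By (5) we have $|z_1|<|z_2|<|z_3|$, so $w_*\le2/3$.

**The second mode.** Just above $\mu_e$, write $a=2\kappa\cos\theta$ and $z_{4+j}=\sin((m-j)\theta)$. For $\theta$ in a small fixed interval $(0,\theta_0]$, we have $Q<0$, and the eigenvalue condition is

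$$
m\theta-\eta(\theta)\in\pi\mathbb Z,\qquad \eta(\theta)=\arctan\frac{\sin\theta}{\cos\theta-Q}.
$$

The function $\eta$ is analytic, with $\eta(0)=0$ and $\eta'(0)>0$. For large $m$, the function $m\theta-\eta(\theta)$ increases from 0. So $\mu_2$ and $\mu_3$ correspond to the values $\pi$ and $2\pi$, and their angles are asymptotic to $\pi/m$ and $2\pi/m$.

Put $\varepsilon=1/m$. The angle of $\mu_2$ solves $\theta=\varepsilon(\pi+\eta(\theta))$, so it is analytic in $\varepsilon$ near 0. Moreover,

$$
z_4^2=\sin^2\eta,\qquad \sum_{j\ge4}z_j^2=\frac{2m+1}{4}-\frac{\sin(2\eta+\theta)}{4\sin\theta}.
$$

Together with (5), this gives

$$
w_{22}=\varepsilon^3A_1(\varepsilon),\qquad w_{12}^2=\varepsilon^3A_2(\varepsilon)+O(e^{-cm}),
$$

with $A_1$ and $A_2$ analytic near 0. We have $A_2(0)>0$, because within each eigenvector the two hidden entries have the same sign.

**The reversal.** Let $E$ be the second eigenvalue of $J^{(h_0)}$, where $h_0=\lceil2L/3\rceil$. Its angle is asymptotic to $3\pi/(2L)$, which is below $2\pi/L$. Also, $k_h$ is nondecreasing in $h$. For large $L$, it follows that $k_h=2$ throughout $h_0\le h\le L$. Since $s=2$, Theorem 2 shows that the whitened leading eigenvalues strictly increase over this range.

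Now let $\Gamma_h$ be the leading eigenvalue of the split block of $G_p$, without the common factor $[\alpha(1-\rho^2)]^p$. It is the top eigenvalue of the $2\times2$ Gram matrix of the vectors $\mu_i^{-p/2}\xi_i$ with their hidden coordinates removed. So it is the larger root of

$$
(\Gamma-X)(\Gamma-Y)=(\mu_1\mu_2)^{-p}w_{12}^2,\qquad X=\mu_1^{-p}(1-w_{11}),\quad Y=\mu_2^{-p}(1-w_{22}).
$$

The quantity $X$ converges exponentially fast to a limit $X_*$, and

$$
X_*\ge\tfrac13\mu_*^{-p}>\tfrac13\bar\mu^{-p}=\mu_e^{-p}=\lim Y .
$$

The larger root is therefore simple in the limit, and

$$
\Gamma_h=X_*+C_1m^{-3}+C_2m^{-4}+O(m^{-5}),\qquad C_1=\frac{(\mu_*\mu_e)^{-p}A_2(0)}{X_*-\mu_e^{-p}}>0 .
$$

Thus $\Gamma_{h+1}-\Gamma_h=-3C_1m^{-4}+O(m^{-5})$, which is negative throughout the range when $L$ is large. ∎

### C.2 General decreasing kernels

On the perfect binary tree of depth 3, take

$$
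f(j)=\rho^j+c\,\mathbf 1_{\{j\le5\}}+c'\,\mathbf 1_{\{j=0\}},\qquad c,c'>0 .
$$

This kernel is positive and strictly decreasing. Its matrix is positive definite when $c'$ is large enough given $c$.

Let $A^{(3)}$ be the block of this matrix for the root split of the full tree, and $A^{(2)}$ the block for a child split. By [1, Theorem 2 and its proof], $A^{(3)}$ has positive entries and $A^{(2)}$ is its upper-left corner. The only pairs at distance 6 are leaves on opposite sides of the root, and a constant kernel contributes nothing to a split block. Hence

$$
A^{(3)}=A^{(3)}_0+4c\,e_3e_3^\top+c'I,
$$

where $A_0^{(3)}$ does not depend on $c$ or $c'$.

Retain the eigenvalues that are at least $\lambda_{\max}(A^{(2)})$. This keeps one mode of $A^{(2)}$ and at least one of $A^{(3)}$. Suppose it kept two of $A^{(3)}$. Their span would contain a nonzero vector with last entry zero. Comparing Rayleigh quotients, this vector would be both the Perron vector of $A^{(2)}$ and an eigenvector of $A^{(3)}$. That is impossible, because the last row of $A^{(3)}$ is positive.

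So on the window of depth 2, $\gamma^{(2)}_1=1-\xi(3)^2$, where $\xi$ is the unit Perron vector of $A^{(3)}$. This tends to 0 as $c\to\infty$. Meanwhile $\gamma_1^{(1)}$ is the squared first entry of the unit Perron vector of $A^{(2)}$, which is positive and independent of $c$ and $c'$. ∎

### C.3 Samples of depth 3

Take the spherically symmetric tree with branching numbers $(2,3,2,2)$ and a binary sample of depth 3 at the root, so that $s=1$. Let $\mu_i$ and $\mu_i'$ be the eigenvalues of $J=J^{(3)}$ and $J'=J^{(2)}$. Because $J$ is a Jacobi matrix, they interlace strictly. The cutoff $E=\mu_2'$ therefore gives $k_3=k_2=2$.

By (4), $\widetilde B^{(2)}=B^{(2)}$, whose top eigenvalue is 1 by Theorem 2. With $\Delta^2=\operatorname{diag}(1,\frac23,\frac23)$, equation (4) also gives

$$
I-\widetilde B^{(3)}=\Delta(I-B^{(3)})\Delta+\tfrac13\big(0\oplus(I-B^{(2)})\big).
$$

Both terms are positive semidefinite. If $\widetilde B^{(3)}$ had eigenvalue 1, there would be a nonzero $z=(z_1,z_2,z_3,0)$ in the range of $P_2(J)$ such that $z'=(z_2,z_3,0)$ lies in the range of $P_2(J')$. By (T3), $z$ has at most one zero, so $z_3\ne0$.

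The last coordinate of $(J-\mu_1)(J-\mu_2)z=0$ gives

$$
\mu_1+\mu_2=\frac{(J^2z)_4}{(Jz)_4},\qquad (Jz)_4=J_{43}z_3\ne0 .
$$

This ratio involves only $J'$ and $z'$. The same computation for $J'$ shows that it equals $\mu_1'+\mu_2'$, which contradicts strict interlacing. Hence $\lambda_{\max}(\widetilde B^{(3)})<1=\lambda_{\max}(\widetilde B^{(2)})$. ∎
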